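# Saturation of conjugate gradient regularization in the weak sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak convergence rates measure the error of a regularized solution against test functions, and for linear spectral filters they require no source condition. We study whether they hold for conjugate gradient methods applied to $n$ point samples with Gaussian noise. We assume that the forward operator $A$ smooths by $\tau>d/2$ derivatives, that a two-sided sampling inequality holds, and that the eigenvalues of the kernel matrix obey a Weyl law with a power-saving remainder. The $\ell$-th conjugate gradient method (LSQR for $\ell=0$, LSMR for $\ell=1$) then saturates at $q=(2\ell+1-d/\tau)/4$: on test functions $(A^*A)^\beta w$, $\|w\|\le1$, with $\max(q,0)<\beta<1/2$, every stopping rule misses the minimax rate $n^{-\beta}$ by a power of $n$. If the remainder exponent is at least $1/2$, as in our examples with $d\le2$, the threshold is sharp and is reached by an explicit randomized stopping rule. In that case LSQR can never be stopped so as to be minimax for all test functions, while LSMR can exactly when $\tau\ge d$. For $\tau\ge d$ and remainder exponent $1$ we also determine the best rate of LSQR up to logarithms. For numerical differentiation and $\beta=1/4$ it is $n^{-1/5}$, against the minimax rate $n^{-1/4}$.

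## 1 Introduction

Convergence rates for an ill-posed equation $Af=g$ are usually derived from a source condition on $f$ [2]. Guastavino, Santin, Marchetti and Benvenuto [1] observed that sampling inequalities remove this requirement if the error is tested against suitable functions $\psi$, and they bounded $\mathbb E|\langle\psi,\hat f-f\rangle|$ for linear spectral filters. For such filters the optimal bounds follow from the theory of linear functionals [3, 4, 5], and they are worked out for kernel ridge regression in [6].

Large problems, however, are commonly regularized by stopping a conjugate gradient (CG) iteration, such as LSQR [7] or LSMR [8]. These methods are nonlinear in the data. In the norm topology they are known not to saturate. This was proved for bounded noise by Nemirovskii [9] and Hanke [10], and optimal rates under random noise were obtained, in various settings, by Blanchard and Mathé [11], Blanchard and Krämer [12], and Hucker and Reiß [13]. This leaves the following question.

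> *Do conjugate gradient methods share the source-free weak convergence rates of linear spectral regularization?*

Under white noise the answer depends on which CG method is used. Under the sampling inequality and the Weyl law of Assumption 1, we prove the following.

1. The $\ell$-th CG method saturates at $q=(2\ell+1-d/\tau)/4$. For test functions of smoothness $\beta\in(\max(q,0),1/2)$ it loses a power of $n$, even if an oracle who knows $f$ chooses the stopping index.
2. If the remainder exponent $\rho$ of the Weyl law is at least $1/2$, an explicit randomized stopping rule is minimax for $\beta\le\min(q,1/2)$. When $q\ge1/2$, it is minimax for every individual test function.
3. If $\tau\ge d$ and $\rho$ is large enough ($\rho=1$ suffices), we find the exact exponent of the best rate of LSQR.

The mechanism can be described heuristically. The CG residual polynomials are orthogonal for a measure built from the data. Near the origin this measure is dominated by the noise and resembles $t^{2q-1/2}dt$. The polynomials should therefore behave like those of Brakhage's $\nu$-method [14] with $\nu=q$, whose qualification is $q$. A signal that is too weak to change the polynomials then suffers from this finite qualification.

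For a fixed measure, the corresponding Bessel limits on compact sets are known as hard edge universality [15, 16]. They do not give rates. We need estimates over a polynomial number of oscillations, for every degree, and for a random measure that varies with $n$ and contains the signal. We prove these directly. We are not aware of earlier lower bounds of this kind for CG methods.

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives examples. Sections 5 and 6 contain the proofs, and Section 7 concludes.

## 2 Mathematical setup

### 2.1 Semi-discrete inverse problems

Let $\mathcal X$ be a $d$-dimensional set with a probability measure. Let $A:\mathcal H_1\to L_2(\mathcal X)$ be compact, with $(Af)(x)=\langle f,\phi_x\rangle$. For nodes $x_1,\dots,x_n$ let $A_nf=((Af)(x_i))_i$, where $\mathbb R^n$ carries the normalized norm $\|\cdot\|_n$. Put
$$T=A^*A,\qquad T_n=A_n^*A_n,\qquad \mathsf K_n=A_nA_n^*,$$
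so that $\mathsf K_n$ is the kernel matrix divided by $n$.

We observe $y=A_nf+\eta$, where $\eta$ has independent standard Gaussian entries and $\|f\|\le1$. Other fixed noise levels and radii amount to rescaling $A$.

Let $(\sqrt{t_j},u_j,v_j)_{j\le n}$ be a singular system of $A_n$ with $t_1\ge\dots\ge t_n>0$, and let $V_n=\operatorname{span}\{v_j\}$. We write $f_j=\langle f,v_j\rangle$, and $\psi_\perp$ for the component of $\psi$ orthogonal to $V_n$. Then
$$y_j:=\langle y,u_j\rangle_n=\sqrt{t_j}\,f_j+n^{-1/2}\xi_j ,$$
with independent standard Gaussian $\xi_j$.

**Assumption 1.** There are $\tau>d/2$, $\rho\in(0,1]$ and $c_0,C>0$ such that, with $\kappa=d/(2\tau)\in(0,1)$, the following hold for all large $n$.

**(A1)** For all $f\in\mathcal H_1$,
$$\|Af\|^2\le C\big(\|A_nf\|_n^2+n^{-1/\kappa}\|f\|^2\big),\qquad \|A_nf\|_n^2\le C\|Af\|^2+\tfrac12t_n\|f\|^2 .$$

**(A2)** For $1\le j\le n$,
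$$\big|t_j/(c_0j^{-1/\kappa})-1\big|\le C\omega(j),\qquad \omega(j):=j^{-\rho}+(j/n)^\rho .$$

The first inequality in (A1) is the usual sampling inequality with fill distance $h\asymp n^{-1/d}$. Assumption 1 is verified for concrete problems in Section 4.

Throughout, $n$ is large and $\Lambda=\log n$. The constants $c,C>0$ may change from line to line and do not depend on $n$, $f$ or $\psi$.

### 2.2 Weak errors

For $0<\beta\le1/2$ define
$$\Psi_\beta=\{T^\beta w:\|w\|\le1\},\qquad \mathcal E_\beta(\hat f)=\sup_{\|f\|\le1}\ \sup_{\psi\in\Psi_\beta}\mathbb E|\langle\psi,\hat f-f\rangle| .$$
The class $\Psi_{1/2}$ consists of the test functions $A^*w$ used in [1]. No source condition is imposed on $f$.

**Lemma 1.** *(a) If $\psi\in\Psi_\beta$ and $\lambda\ge n^{-1/\kappa}$, then $\|(T_n+\lambda)^{-\beta}\psi\|\le C$.*

*(b) For every $j$ there is $\psi\in\Psi_\beta$ with $\langle\psi,v\rangle=c\,t_j^\beta\langle v_j,v\rangle$ for all $v\in V_n$.*

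*Proof.* The map $t\mapsto t^{2\beta}$ is operator monotone. Hence (A1) gives $T^{2\beta}\le C(T_n+\lambda)^{2\beta}$, which is (a). It also gives $T_n^{2\beta}\le CT^{2\beta}+(t_n/2)^{2\beta}$. On $V_n$ the last term can be absorbed, so $\|T_n^\beta v\|\le C\|T^\beta v\|$ there. The functional $T^\beta v\mapsto t_j^\beta\langle v_j,v\rangle$ thus has bounded norm, and the Riesz theorem gives (b). ∎

The following benchmark is classical [3, 4].

**Proposition 1.** *Let $e_n(\psi)=\|(I+nT_n)^{-1/2}\psi\|$. Every estimator satisfies*
$$\sup_{\|f\|\le1}\mathbb E|\langle\psi,\hat f-f\rangle|\ge c\,e_n(\psi).$$
*Tikhonov regularization with parameter $1/n$ has weak error at most $e_n(\psi)$ for every $\psi$. Moreover $\sup_{\Psi_\beta}e_n\asymp n^{-\beta}$.*

*Proof.* The elements $f=\pm(I+nT_n)^{-1}\psi/e_n(\psi)$ satisfy $\|f\|^2+n\|A_nf\|_n^2=1$ and $\langle\psi,f\rangle=\pm e_n(\psi)$. The two-point argument gives the lower bound.

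For Tikhonov regularization, the squared bias is at most $\|\psi_\perp\|^2+\sum\psi_j^2(1+nt_j)^{-2}$ and the variance is $\sum\psi_j^2\,nt_j(1+nt_j)^{-2}$. Their sum is $e_n(\psi)^2$.

The last claim follows from Lemma 1, with $\lambda=1/n$ in (a) and $t_j\asymp1/n$ in (b). ∎

The same computation applies, up to constants, to every linear filter of qualification at least $1/2$. Since $e_n(\psi)\ge cn^{-1/2}\|\psi\|$, the rate $n^{-2/3}$ stated in [1, Corollary 1] for trace class operators cannot hold uniformly over $\|f\|\le1$ at a fixed noise variance. We therefore compare with Proposition 1.

### 2.3 Conjugate gradient methods

Fix an integer $\ell\ge0$. Following [10], the $k$-th iterate $\hat f_k$ of the $\ell$-th method minimizes
$$\|\mathsf K_n^{\ell/2}(y-A_nf)\|_n\quad\text{over}\quad f\in\operatorname{span}\{T_n^iA_n^*y:0\le i<k\}.$$
For $\ell=0$ this is LSQR, also known as CGLS or kernel partial least squares. For $\ell=1$ it is LSMR, the kernel CG method of [12].

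The residual equals $r_k(\mathsf K_n)y$, where $r_k$ is the orthogonal polynomial of degree $k$ for $\sum_jt_j^{\ell+1}y_j^2\delta_{t_j}$, normalized by $r_k(0)=1$. Thus
$$\langle\hat f_k,v_j\rangle=(1-r_k(t_j))\,y_j/\sqrt{t_j}.\tag{1}$$
Almost surely the iteration terminates when $k$ equals the number of distinct eigenvalues.

A *stopping rule* is any random index $\hat k$ up to termination. It may depend on the data, on auxiliary randomness, and even on $f$, but not on $\psi$.

For the upper bounds we use one specific rule $\hat k_\lambda$. Let $\bar k=\max\{k:|r_k'(0)|\le1/\lambda\}$, and draw $\hat k_\lambda$ from $\{0,\dots,\bar k\}$ with
$$\mathbb P(\hat k_\lambda=k\mid y)\ \propto\ \|\mathsf K_n^{(\ell+1)/2}(y-A_n\hat f_k)\|_n^{-2}.\tag{2}$$
We only use $\lambda>t_n$, so that $\bar k$ precedes termination.

## 3 Main results

Assumption 1 is in force from now on. The *weak qualification* of the $\ell$-th method is
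$$q=\frac{2\ell+1}{4}-\frac d{4\tau}=\frac{2\ell+1-2\kappa}{4},\qquad q_+=\max(q,0).$$

### 3.1 Saturation

**Theorem 1.** *Let $q_+<\beta<1/2$. There is $\gamma>0$ such that, for all large $n$ and every stopping rule $\hat k$,*
$$\mathcal E_\beta(\hat f_{\hat k})\ge n^{-\beta+\gamma}.$$

For LSQR we have $q<1/4$, so the range of $\beta$ is never empty, however large $\tau$ is.

### 3.2 Optimal rates

**Theorem 2.** *Let $\hat f$ be the iterate selected by (2) with $\lambda=1/n$.*

*(a) If $\rho\ge1/2$, then $\mathcal E_\beta(\hat f)\le Cn^{-\beta}$ for $0<\beta\le\min(q,1/2)$.*

*(b) If $\rho\ge1/2$ and $q\ge1/2$, then*
$$\sup_{\|f\|\le1}\mathbb E|\langle\psi,\hat f-f\rangle|\le C\,e_n(\psi)\qquad\text{for all }\psi\in\mathcal H_1 .\tag{3}$$

*(c) For arbitrary $\rho>0$, (3) holds for all $\ell$ that are large enough in terms of $\rho$ and $\kappa$.*

Together with Proposition 1, the two theorems classify the family.

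**Corollary 1.** *Let $\rho\ge1/2$. A stopping rule satisfying (3) exists if and only if $q\ge1/2$. Hence it never exists for LSQR, it exists for LSMR exactly when $\tau\ge d$, and it always exists for $\ell\ge2$.*

**Theorem 3.** *Let $\ell=0$, $\tau\ge d$ and $q<\beta<1/2$, and put $g=4(\beta-q)\in(0,2)$. Assume $\rho(3-g)>1$, which is automatic if $\rho=1$. Then*
$$(\log n)^{-C}\,n^{-\beta+\gamma}\le\inf_{\hat k}\mathcal E_\beta(\hat f_{\hat k})\le C\,n^{-\beta+\gamma},\qquad \gamma=\frac{\kappa\,g\,(\frac12-\beta)}{3+2\kappa-g(1+\kappa)} .$$
*The upper bound is attained by (2) with a suitable $\lambda$.*

**Remark 1.** Randomization can be traded for one step in the family. By fact (F3) below, the conditional mean of $\hat f_{\hat k_\lambda}$ given $y$ is the $\bar k$-th iterate of the $(\ell+1)$-th method. By Jensen's inequality, this iterate satisfies all the upper bounds stated for the $\ell$-th method.

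## 4 Applications

### 4.1 Sobolev kernels on manifolds

**Proposition 2.** *Let $\mathcal X$ be a closed Riemannian manifold, and let $A$ be an isomorphism onto $W_2^\tau(\mathcal X)$, $\tau>d/2$, with singular values $s_j^2=c_0j^{-1/\kappa}(1+O(j^{-1/d}))$. Put $h=n^{-1/d}$. Suppose that the nodes are $ch$-separated, with one node in each of $n$ cells of equal volume and diameter at most $Ch$ that partition $\mathcal X$. Then Assumption 1 holds with $\rho=\min(1,\tau)/d$.*

*Proof.* Let $d/2<\tau'\le\tau$. The difference $|\|A_nf\|_n-\|Af\||$ is at most the $L_2$ distance between $Af$ and the step function with values $(Af)(x_i)$. Apply the scaled Sobolev inequality modulo constants on balls of radius $Ch$ about the nodes, and then interpolate norms. This gives
$$\big|\|A_nf\|_n-\|Af\|\big|\le C\sum_sh^s\|Af\|_{W_2^s}\le C\sum_s\|Af\|^{1-s/\tau}(h^\tau\|f\|)^{s/\tau},$$
where $s$ runs over $\{\min(1,\tau'),\tau'\}$.

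Interpolating arbitrary data by disjoint bump functions shows that $t_n\ge ch^{2\tau}$. With $\tau'<\tau$, Young's inequality now gives both parts of (A1).

With $\tau'=\tau$, apply the min-max principle to the span of the first $j$ singular vectors of $A$ and to the orthogonal complement of the first $j-1$. We get $|\sqrt{t_j}/s_j-1|\le C(j/n)^{\min(1,\tau)/d}$, and (A2) follows. ∎

By Hörmander's Weyl law [17], the hypotheses on $A$ hold for every invertible classical elliptic pseudodifferential operator of order $-\tau$. An example is $(I-\Delta)^{-\tau/2}$, whose range is the native space of the Matérn kernel. In this setting Theorem 1 and Theorem 2(c) apply in every dimension, and Corollary 1 applies when $d\le2$.

### 4.2 Numerical differentiation

Consider the first example of [1], namely $(Af)(x)=\int_0^xf$ on $L_2(0,1)$, with nodes $x_i=i/n$. Here $s_j=1/((j-\frac12)\pi)$, and the proof of Proposition 2 gives Assumption 1 with $d=\tau=\rho=1$. The class $\Psi_\beta$ is a Sobolev ball of smoothness $2\beta$, defined through the basis $\cos((j-\frac12)\pi t)$.

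LSMR has $q=1/2$, so with the rule (2) it is minimax for every test function. LSQR has $q=0$. For every $0<\beta<1/2$ its best possible rate, up to logarithms, is
$$n^{-\beta(3-4\beta)/(4-6\beta)}\qquad\text{instead of}\qquad n^{-\beta}.$$
At $\beta=1/4$ this is $n^{-1/5}$ instead of $n^{-1/4}$.

## 5 Proof of the polynomial estimates

In this section $\sigma$ is a positive measure with finite support in $(0,\infty)$, and $\|p\|$ is the norm of $L_2(\sigma)$. Let $r_k=\prod_i(1-t/\theta_i)$, $\theta_1<\dots<\theta_k$, be its orthogonal polynomials. Put $S_k=|r_k'(0)|=\sum_i\theta_i^{-1}$, and let $\mathcal P_k$ denote the polynomials of degree at most $k$. We use the following standard facts [10, 18].

* **(F1)** The zeros of consecutive polynomials interlace, so $S_k$ increases with $k$. On $[0,\theta_1]$, $r_k$ is convex and $1-S_kt\le r_k\le e^{-S_kt}$.
* **(F2)** The Gauss rule $\sum w_i\delta_{\theta_i}$ is exact on $\mathcal P_{2k-1}$ and underestimates the integrals of completely monotone functions. The Lagrange polynomials $\pi_i$ are orthogonal, and $w_i=\|\pi_i\|^2\le\sigma((\theta_{i-1},\theta_{i+1}))$.
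* **(F3)** Let $M_k=\sum_{j\le k}\|r_j\|^{-2}$. The minimum of $\|p\|^2$ over $p\in\mathcal P_k$ with $p(0)=1$ is $1/M_k$. It is attained at $M_k^{-1}\sum_{j\le k}\|r_j\|^{-2}r_j$.

From now on $x$ denotes the square root of the spectral variable $t$. We write $\tilde\sigma$ for the image of $\sigma$ under $t\mapsto\sqrt t$, and $R(\zeta)=r_k(\zeta^2)$. The model measure is $t^\alpha dt=2x^{4q}dx$, where $\alpha=\ell-\kappa>-1$. With $B=\ell+2$, our first hypothesis is
$$\Gamma(\sigma):=\int(1+t)^{-B}d\sigma\le\Gamma_0,\qquad\sigma([0,\tfrac12])\ge1/\Gamma_0 .\tag{H1}$$
The constants in this section may depend on $\Gamma_0$.

### 5.1 Growth and sampling estimates

**Lemma 2.** *Assume (H1) and $S_k\le1$. Then $|R(\zeta)|\ge c|\zeta|^{-2B-2}$ for $\operatorname{Im}\zeta\ge1/4$. Moreover, for all $\zeta\in\mathbb C$ and $p\in\mathcal P_k$,*
$$|R(\zeta)|\le e^{C|\zeta|},\qquad|p(\zeta^2)|\le Ce^{C|\zeta|}\|p\| .$$

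*Proof.* The case $k=0$ is clear. Each $r_j$ with $j\le k$ is at least $1/2$ on $[0,\frac12]$, hence so is the minimizer in (F3). Therefore $M_k\le4\Gamma_0$.

Partial fractions give
$$\frac1{r_k(z)}=\sum_i\frac{\pi_i(0)}{1-z/\theta_i}=Q(z)+z^{B+1}\sum_i\frac{\pi_i(0)\,\theta_i^{-B}}{\theta_i-z}.$$
Here $Q$ is the Taylor polynomial of $1/r_k$ of degree $B$, and its coefficients lie in $[0,1]$. Since $\theta_i\ge1$, (F2) gives
$$\Big(\sum_i|\pi_i(0)|\theta_i^{-B}\Big)^2\le M_{k-1}\sum_iw_i\theta_i^{-2B}\le C .$$
For $z=\zeta^2$ with $\operatorname{Im}\zeta\ge1/4$ we have $|\theta_i-z|\ge1/16$, and the lower bound follows.

Consequently, for a suitable $C\ge1$, the function
$$U(\zeta)=\log|C\zeta^{2B+2}R(\zeta)|\tag{4}$$
is nonnegative and harmonic in $\operatorname{Im}\zeta\ge1/4$. Since $R(i)\le e$, Harnack's inequality gives $U(iv)\le Cv$ for $v\ge1$. For $v\le1$ we have $R(iv)\le e^v$. Hence $|R(\zeta)|\le R(i|\zeta|)\le e^{C|\zeta|}$.

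The same bound holds for every $r_j$ with $j\le k$. Expand $p$ in these polynomials and use $M_k\le4\Gamma_0$. ∎

The next lemma is a local version of the Cartwright and Duffin–Schaeffer theorem [19].

**Lemma 3.** *For every $a\ge1$ there are $\varepsilon_0,C>0$ with the following property. Let $F$ be entire with $|F(\zeta)|\le ae^{a|\zeta|}$, and let $x\ge1$. Suppose that $\mathcal U\subset[x/2,3x/2]$ meets every subinterval of length $\varepsilon_0$. Then*
$$|F(\zeta)|\le C\sup_{u\in\mathcal U}\frac{|F(u)|}{1+|u-x|}+Ce^{-x}\qquad\text{for }|\zeta-x|\le\tfrac14 .$$

*Proof.* Let $F_1(\zeta)=F(\zeta)\sin(\zeta-x)/(\zeta-x)$. Then $|F_1|\le e^{6ax}$ on $|\zeta-x|\le2x$. Its Taylor polynomial $Q_0$ at $x$ of degree $J=\lceil30ax\rceil$ differs from $F_1$ by at most $e^{-x}$ on $|\zeta-x|\le x/2$. Put
$$Q(\zeta)=Q_0(\zeta)\big(1-4(\zeta-x)^2/x^2\big)^J,\qquad\mu=\max_{[x/2,3x/2]}|Q| .$$

For real $u$ with $x/4\le|u-x|\le x/2$ we have $|Q(u)|\le2e^{6ax}(3/4)^J\le e^{-x}$. So either $\mu\le e^{-x}$, or the maximum is attained in $|u-x|\le x/4$. Bernstein's inequality gives $|Q'|\le C\mu$ on $|u-x|\le3x/8$. For small $\varepsilon_0$, in both cases
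$$\mu\le2\sup_{\mathcal U}|F_1|+2e^{-x}.$$

Let $|\zeta-x|\le1/4$. The Bernstein–Walsh inequality gives $|Q(\zeta)|\le\mu\, e^{6J|\zeta-x|/x}\le C\mu$. Both multipliers introduced above are bounded below on this disc, and the claim follows. ∎

Let $\varepsilon_0$ correspond to the constants of Lemma 2. For $X\ge1$ our second hypothesis is
$$\tilde\sigma(I)\ge c\,(\min I)^{4q}\quad\text{for all intervals }I\subset[\tfrac12,4X]\text{ of length }\varepsilon_0/2 .\tag{H2}$$

**Lemma 4.** *Assume (H1), (H2) and $S_k\le1$.*

*(a) For $p\in\mathcal P_k$ and $P(x)=p(x^2)$,*
$$\sum_{1\le i\le X}i^{4q}\max_{[i,i+1]}(P^2+P'^2)\le C\|p\|^2 .$$

*(b) If $S_k=1$, then $\int r_k^2(1+t)^{-1}d\sigma\le C$. Moreover $|R(\zeta)|\le Cx^{1-2q}$ whenever $1\le x\le2X$ and $|\zeta-x|\le1/4$.*

*Proof.* (a) Let $\|p\|=1$. Cut $[\frac12,4X]$ into intervals of length $\varepsilon_0/2$, and choose in each a point $u$ where $|P|$ is smallest. By (H2), $\sum_uu^{4q}P(u)^2\le C$. For $x\in[i,i+1]$, Lemma 3 and Cauchy's estimate give
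$$P(x)^2+P'(x)^2\le C\sum_{x/2\le u\le3x/2}\frac{P(u)^2}{(1+|u-i|)^2}+Ce^{-2i}.$$
Multiply by $i^{4q}\asymp u^{4q}$ and sum over $i$.

(b) We use Nemirovskii's argument [9]. Orthogonality of $r_k$ to $r_k/(t-\theta_1)$ and (F1) give
$$\int_{t>\theta_1}\frac{r_k^2}{t-\theta_1}d\sigma=\int_{t<\theta_1}\frac{r_k^2}{\theta_1-t}d\sigma\le\int e^{-t}d\sigma\le C .$$
Together with $0\le r_k\le e^{-t}$ on $[0,\theta_1]$, this proves the first claim. At the points where $|R|$ is smallest in each small interval, (H2) now gives $|R(u)|\le Cu^{1-2q}$. Apply Lemma 3. ∎

**Lemma 5.** *If $S_{k+1}>1$, then $1/M_k\le C\,\Gamma(\sigma)$, where $C$ depends only on $B$.*

*Proof.* Let $\theta_i,w_i$ refer to $r_{k+1}$, and put $p=r_{k+1}/(1-t/\theta_1)$. Then $0<p(\theta_1)\le e^{1-\theta_1S_{k+1}}\le e^{1-\theta_1}$. By (F2) and (F3),
$$1/M_k\le\|p\|^2=w_1p(\theta_1)^2\le\Gamma(\sigma)(1+\theta_1)^Be^{2-2\theta_1}\le C\,\Gamma(\sigma).\qquad∎$$

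### 5.2 Lower bounds

We now require closeness to the model measure:
$$\Big|\tilde\sigma(I)-\int_I2x^{4q}dx\Big|\le\Lambda^{-26}(1+\min I)^{4q}\quad\text{for all intervals }I\subset[0,4X]\text{ of length}\le1 .\tag{H3}$$
For large $n$ this implies (H2) and the second half of (H1).

The following proposition is the core of the paper. It holds for every degree, and beyond $4X$ it uses only the bound on $\Gamma(\sigma)$.

**Proposition 3.** *Fix $\delta>0$ and put $L=\lceil3/\delta\rceil$. Let $Y\ge\Lambda^7$ and $X=n^\delta Y\le n$. Assume (H1), (H3) and $S_k=1$. Then, for some $\nu\in\{1,\dots,L+1\}$, the interval $[\nu Y-2\Lambda^6,\nu Y+2\Lambda^6]$ contains a subinterval of length $\Lambda^{-16}$ on which*
$$|R|\ge\Lambda^{-32}\,Y^{-2q}.$$

*Proof.* Write $r=r_k$.

*Step 1: every $x\in[0,X/4]$ lies within $\Lambda^6$ of a zero of $R$.*

The function $U$ in (4) is the Poisson integral of its values on the line $\operatorname{Im}\zeta=1/4$. By Lemmas 2 and 4(b), these values lie in $[0,C\Lambda]$ for $|\operatorname{Re}\zeta|\le X$. Put $\chi=\int_{|u|>X}U(u+i/4)u^{-2}du$. Splitting the Poisson integral at $|u|=X$ gives
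$$c\chi v-C\Lambda\le\log|R(x+i/4+iv)|\le C\chi v+C\Lambda\qquad(0\le x,v\le X/4).\tag{5}$$

We claim that $\chi\ge\Lambda^{-4}$. Otherwise $|r(z)|\le R(i\Lambda^5)\le e^{C\Lambda}$ for $|z|\le\Lambda^{10}$. Then $r$ is within $1$ of a Taylor polynomial $Q$ of degree $O(\Lambda)$ on $[0,\Lambda^{10}/2]$. Since $q>-1/4$, Lemma 4(b) gives $|Q|\le C\Lambda^{15/2}$ on that interval. Markov's inequality then yields $1=|Q'(0)|\le C\Lambda^{2+15/2-10}$, which is false.

Now suppose that no zero lies within $\Lambda^6$ of $x$, and let $V(v)=\log|R(x+iv)|$. Then $V'(v)/v$ is the sum of $((x-x')^2+v^2)^{-1}$ over the zeros $x'$ of $R$. It therefore varies by at most a factor $2$ on $(0,\Lambda^6]$. So the quotient
$$\big(V(\tfrac14+v)-V(\tfrac14)\big)/v^2$$
has the same order at $v=\Lambda^{11/2}$ and at $v=\Lambda^6/2$. By (5), it has order $\chi/v$ at both points. This is a contradiction.

*Step 2: an envelope.*

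Put
$$W(x)=(1+x)^{-4q}(1+x/Y)^{2L},\qquad H=\max_{[0,2X]}R^2/W\ge1 .$$
For $x\ge X/4$, Lemma 4(b) gives $R^2/W\le Cn^{2-2L\delta}<1$. So the maximum is attained at some $x_*\le X/4$. Lemma 3, with Lemma 2 for $x\le1$, gives
$$|R(\zeta)|^2\le CH\,W(x)\qquad(0\le x\le X,\ |\zeta-x|\le\tfrac14).\tag{6}$$
By Cauchy's estimate, $R^2\ge HW(x_*)/4$ on an interval $[x_*,x_*+c]$.

By Step 1, choose a positive zero $x_0$ of $R$ within $\Lambda^6$ of $x_*$, and a zero within $\Lambda^6$ of each of $Y,2Y,\dots,(L+1)Y$. Among the latter, discard the one nearest to $x_0$, and call the others $x_1,\dots,x_L$. The zeros $x_0,\dots,x_L$ are $Y/3$-separated. They are at least $1$, because $S_k=1$.

Let $w_\nu$ be the Gauss weight at $x_\nu^2$, and put
$$H_\nu=\tfrac14w_\nu R'(x_\nu)^2=x_\nu^2\int\frac{r(t)^2}{(t-x_\nu^2)^2}\,d\sigma .$$
On $[x_*,x_*+c]$ we have $|x^2-x_0^2|\le C\Lambda^{12}x_0$. By (H3), this interval has mass at least $c(1+x_*)^{4q}$. Hence
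$$H_0\ge c\Lambda^{-24}H\,(1+x_*/Y)^{2L}.\tag{7}$$

*Step 3: a dilation identity.*

This step localizes the integration by parts that underlies the differential equations for orthogonal polynomials [20]. Choose $\varrho\in[X^2/2,X^2]$ that is neither an atom of $\sigma$ nor a zero of $r$. Define
$$\varphi(z)=\frac{(1-z/\varrho)^2}{\prod_{\nu=0}^L(z-x_\nu^2)},\qquad\Phi=r^2\varphi,\qquad\mathcal L\Phi=z\Phi'+(\alpha+1)\Phi .$$
Note that $\Phi$ is a polynomial. Applying the Gauss rule to $(r(z)^2-r(t)^2)/(z-t)$ gives
$$E(z):=\int\frac{d\sigma(t)}{z-t}-\sum_i\frac{w_i}{z-\theta_i}=\frac1{r(z)^2}\int\frac{r(t)^2}{z-t}\,d\sigma(t).$$
The polynomial $\mathcal L\Phi$ vanishes at all zeros of $r$ other than the $x_\nu^2$. With $\varphi_\nu=\operatorname{Res}_{x_\nu^2}\varphi$, the residue theorem therefore gives
$$\sum_{\nu=0}^LH_\nu\varphi_\nu=\int_{[0,\varrho]}\mathcal L\Phi\,d\sigma-\frac1{2\pi i}\oint_{|z|=\varrho}E\,\mathcal L\Phi\,dz .\tag{8}$$

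We first bound the contour integral. For $|z|=\varrho$ and $t\ge0$ we have $|z-t|\ge\frac12|1-z/\varrho|(\varrho+t)$. By Lemma 4(b) and $S_k=1$, both $|r^2E|$ and $|r'/r|$ are at most $C/|1-z/\varrho|$. Since
$$\mathcal L\Phi/r^2=z\varphi'+(\alpha+1)\varphi+2z\varphi\,r'/r ,$$
the integrand is $O(\varrho^{-L})$. The contour integral is thus at most $CX^{2-2L}\le Cn^{-1}Y^{-2L}$.

We next bound the integral against $\sigma$. Since $t^\alpha\mathcal L\Phi=(t^{\alpha+1}\Phi)'$, the model measure contributes zero, and only the discrepancy (H3) remains.

For $x\in[0,\sqrt\varrho]$, one of the circles of radius $1/8$ or $1/4$ about $x$ stays at distance at least $1/16$ from all the points $\pm x_\nu$. On that circle
$$|\zeta^2-x_\nu^2|\ge c\,(1+|x-x_\nu|)(x+x_\nu).$$
By (6) and Cauchy's estimates, the function $\mathcal L\Phi(x^2)$ and its derivative in $x$ are at most
$$CH\,W(x)(1+x)\prod_{\nu=0}^L\frac1{(1+|x-x_\nu|)(x+x_\nu)} .$$
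Here $1+x\le x+x_0$, and $x+x_\nu\ge c(x+Y)$ for $\nu\ge1$. By the separation of the $x_\nu$, all but one of the factors $1+|x-x_\nu|$ are also at least $c(x+Y)$. The bound is therefore at most
$$CH\,Y^{-2L}(1+x)^{-4q}\sum_\nu(1+|x-x_\nu|)^{-1}.$$
Integrate by parts on each unit interval in $x$, use (H3), and sum. This gives
$$\Big|\int_{[0,\varrho]}\mathcal L\Phi\,d\sigma\Big|\le C\Lambda^{-25}HY^{-2L}.$$

*Step 4: conclusion.*

We have $|\varphi_0|\ge c(Y+x_*)^{-2L}$, and $|\varphi_\nu|\le CY^{-2L}$ for $\nu\ge1$. By (7), the term $\nu=0$ in (8) has modulus at least $c\Lambda^{-24}HY^{-2L}$. This is much larger than the right-hand side of (8). Hence $H_\nu\ge c\Lambda^{-24}H$ for some $\nu\ge1$.

By Step 1, (F2) and (H3), $w_\nu\le C\Lambda^6Y^{4q}$. Therefore
$$|R'(x_\nu)|\ge c\Lambda^{-15}\sqrt H\,Y^{-2q}.$$
By (6), $|R''|\le C\sqrt H\,Y^{-2q}$ near $x_\nu$. Taylor's formula gives the claim on $x_\nu+[\Lambda^{-16},2\Lambda^{-16}]$. ∎

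The last lemma shows that late iterates fit the noise. The monotonicity in its proof is familiar from birth and death processes [21].

**Lemma 6.** *Assume (H1), and (H3) with $X\ge n^\delta$. There are $s,c>0$ such that $\int(1-r_k)e^{-st}d\sigma\ge c$ whenever $S_k>1$.*

*Proof.* Write $r_k-r_{k+1}=tp(t)$. Then $p$ has degree $k$, $p(0)=S_{k+1}-S_k>0$, and $p$ is orthogonal to $\mathcal P_{k-1}$ for $t\,d\sigma$. If $Q\in\mathcal P_{k-1}$ interpolates $e^{-st}$ at the zeros of $p$, then $e^{-st}-Q$ has the sign of $p$. Hence
$$\int(r_k-r_{k+1})e^{-st}d\sigma=\int p\,(e^{-st}-Q)\,t\,d\sigma\ge0 .$$
It therefore suffices to treat the first $k$ with $S_k>1$.

For this $k$, interlacing gives $\sum_{i\ge2}\theta_i^{-1}\le S_{k-1}\le1$. So the $j$-th coefficient of $r_k$ has modulus at most $S_k/(j-1)!$, and
$$1-r_k(t)\ge S_k\,t(2-e^t).$$
For $s>1$, (H1) and (H3) show that $\int t(2-e^t)e^{-st}d\sigma$ differs by $o(1)$ from the same integral against $t^\alpha dt$. The latter is a positive multiple of $2s^{-\alpha-2}-(s-1)^{-\alpha-2}$, which is positive for large $s$. ∎

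## 6 Proof of the error bounds

### 6.1 The measure generated by the data

Put $N(t)=(c_0/t)^\kappa$. For $\lambda>0$ let $z_j=t_j/\lambda$ and
$$\sigma_\lambda=\frac n{\kappa N(\lambda)}\sum_jz_j^{\ell+1}y_j^2\,\delta_{z_j}.$$
Its orthogonal polynomials are the rescaled residual polynomials $r_k(\lambda\,\cdot)$.

Let $\lambda_0\le1/n$ and $m>1$ be fixed powers of $n$, and put $b=m^2\lambda_0$. We call the pair $(\lambda_0,m)$ *resolved* if
$$\omega(N(\lambda_0))+m\,\omega(N(b))=O(n^{-c})\quad\text{for some }c>0 .$$
The function $x\,\omega(N(x^2\lambda_0))$ is a sum of two monomials. So for a resolved pair there is $\delta>0$ such that
$$(1+x)\,\omega(N(x^2\lambda))\le n^{-\delta}\qquad\text{for }\lambda_0\le\lambda\le b,\quad n^{-\delta}\le x\le n^{2\delta}\sqrt{b/\lambda}.\tag{9}$$
Indeed, this holds for $\lambda=\lambda_0$ and small $\delta$, and the general case follows by writing $x^2\lambda=\tilde x^2\lambda_0$ with $\tilde x\ge x$. In particular $n^{2\delta}m\le n$, and $\lambda_0$ exceeds $n^{-1/\kappa}$ by a power of $n$.

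In the range (9), (A2) gives $\#\{j:t_j\ge t\}=N(t)\big(1+O(\omega(N(t)))\big)$ for $t=x^2\lambda$. Let $I\subset[x,2x]$ be an interval of length at most $1$ in this range, and put $\mathcal N=N(x^2\lambda)/(1+x)$. Then $\mathcal N\ge n^\delta$, and
$$\#\{j:\sqrt{z_j}\in I\}=2\kappa N(\lambda)\int_Iu^{-2\kappa-1}du+O(n^{-\delta}\mathcal N).\tag{10}$$

Let $\Omega$ be the event that $|\sum_{j\in J}(\xi_j^2-1)|\le\Lambda^2|J|^{1/2}$ for all intervals $J$ of indices. By Bernstein's inequality and a union bound, $\mathbb P(\Omega^c)\le e^{-c\Lambda^2}$.

**Lemma 7.** *Let $(\lambda_0,m)$ be resolved. The following hold for all $\lambda\in[\lambda_0,b]$ simultaneously.*

*(a) If $f=0$, then on $\Omega$ the measure $\sigma_\lambda$ satisfies (H3) with $X=n^\delta\sqrt{b/\lambda}$, even with $n^{-c}$ in place of $\Lambda^{-26}$.*

*(b) If $\|f\|\le1$ and $n\lambda\le CN(\lambda)$, then $\Gamma(\sigma_\lambda)\le C$ on $\Omega$, and $\mathbb E\,\Gamma(\sigma_\lambda)^2\le C$.*

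*Proof.* (a) On $\Omega$, (10) remains true when each index is counted with weight $\xi_j^2$, now with error $O(\Lambda^2n^{-\delta/2}\mathcal N)$. Partial summation against $u^{2\ell+2}/(\kappa N(\lambda))$ bounds the discrepancy on $I$ by
$$C\Lambda^2n^{-\delta/2}\,x^{4q+1}/(1+x).$$
This settles $x\ge1$. Since $4q+1>0$, a dyadic decomposition settles $[n^{-\delta},1]$. Finally, $t_j\le Cj^{-1/\kappa}$ and $\xi_j^2\le2\Lambda^2$ show that $[0,n^{-\delta}]$ has mass at most $C\Lambda^2n^{-\delta(4q+1)}$.

(b) We have
$$\Gamma(\sigma_\lambda)\le\frac C{N(\lambda)}\Big(\sum_j\min(1,z_j)\,\xi_j^2+n\lambda\Big).$$
Here $\min(1,z_j)\le C\min(1,(N(\lambda)/j)^{1/\kappa})$, and the latter weights sum to $O(N(\lambda))$. Minkowski's inequality gives the moment bound. On $\Omega$, use partial summation and $\sum_{j\le i}\xi_j^2\le2i$ for $i\ge\Lambda^4$. ∎

### 6.2 The lower bound

**Proposition 4.** *Let $q_+<\beta<1/2$, $g=4(\beta-q_+)$ and $\lambda_0=n^{-1}m^{-g}$. Suppose that $(\lambda_0,m)$ is resolved and that $nb\le CN(b)/m$. Then every stopping rule satisfies*
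$$\mathcal E_\beta(\hat f_{\hat k})\ge\Lambda^{-C}\,n^{-\beta}\,m^{g(1/2-\beta)} .$$

*Proof.* *The signal.* Let $L=\lceil3/\delta\rceil$. We select a set $J$ of indices as follows.

* Take one index with $t_j\in[\frac14b\Lambda^{-14},\frac12b\Lambda^{-14}]$.
* For each $\mu=2^i\lambda_0\le b\Lambda^{-14}$, $i\ge0$, and each $\nu\in\{1,\dots,L+1\}$, cut the interval with centre $\nu\sqrt b$ and radius $3\Lambda^6\sqrt\mu$ into pieces of length between $\frac14\Lambda^{-16}\sqrt\mu$ and $\frac12\Lambda^{-16}\sqrt\mu$. For each piece, take one index with $\sqrt{t_j}$ in that piece.

These indices exist by (10). We have $|J|\le C\Lambda^{23}$, and $\frac14b\Lambda^{-14}\le t_j\le Cb$ for $j\in J$. Put
$$f=\Lambda^{-30}\sum_{j\in J}v_j ,$$
so that $\|f\|\le1$.

This signal does not destroy (H3). On $\Omega$ we have $|ny_j^2-\xi_j^2|\le C(\Lambda^2+\Lambda^{-60}nb)$ for $j\in J$. For $\lambda\in[\lambda_0,b]$ and $x=\sqrt{z_j}\le C\sqrt{b/\lambda}$, we also have
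$$x^{2\ell+2}/N(\lambda)\le C(1+x)^{4q}\,m/N(b).$$
So the signal adds at most
$$C\Lambda^{23}\frac m{N(b)}\big(\Lambda^2+\Lambda^{-60}nb\big)\le C\Lambda^{-37}$$
to the relative discrepancy. By Lemma 7, on $\Omega$ all the measures $\sigma_\lambda$, $\lambda_0\le\lambda\le b$, satisfy (H1) and (H3).

Write $r=r_{\hat k}$, $\lambda=1/|r'(0)|\in(0,\infty]$, $\mathcal E=\mathcal E_\beta(\hat f_{\hat k})$ and $\Delta_j=\langle\hat f_{\hat k}-f,v_j\rangle$. Since $\hat f_{\hat k}-f\in V_n$, Lemma 1(b) gives
$$\mathbb E|\Delta_j|\le C\,\mathcal E\,t_j^{-\beta}\qquad\text{for all }j.\tag{11}$$

*Early stopping: $\lambda\ge\lambda_0$.* On $\Omega$ there is $j\in J$ with
$$|r(t_j)|\ge\Lambda^{-32}m^{-2q_+}.$$
If $\lambda>b\Lambda^{-14}$, the first selected index works, since $r(t_j)\ge1/2$ by (F1). Otherwise, apply Proposition 3 to $\sigma_\lambda$ with $Y=\sqrt{b/\lambda}\in[\Lambda^7,m]$. After multiplication by $\sqrt\lambda$, the interval it provides contains one of the pieces belonging to the $\mu$ with $\mu\le\lambda<2\mu$.

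By (1), $\Delta_j=(n^{-1/2}\xi_j-r(t_j)y_j)/\sqrt{t_j}$. On $\Omega$ we have $|\xi_j|\le2\Lambda$, whereas $\sqrt{nb}\,m^{-2q_+}=m^{1-2\beta}$ is a positive power of $n$. So the signal dominates the noise in this coordinate, and $|\Delta_j|\ge\frac14\Lambda^{-62}m^{-2q_+}$. Summing (11) over $J$ gives
$$\mathcal E\ge\Lambda^{-C}\,b^\beta m^{-2q_+}\,\mathbb P(\Omega,\ \lambda\ge\lambda_0).$$

*Late stopping: $\lambda<\lambda_0$.* Apply Lemma 6 to $\sigma_{\lambda_0}$, now with $z_j=t_j/\lambda_0$. By (1), on $\Omega$,
$$c\le\frac n{N(\lambda_0)}\sum_jz_j^{\ell+1}e^{-sz_j}\,y_j\sqrt{t_j}\,(\Delta_j+f_j).$$
Here $\sqrt n\,|y_j|\le2\Lambda+\sqrt{z_j}$. The terms containing $f_j$ contribute at most $C\Lambda|J|/N(\lambda_0)=o(1)$. Take expectations and use (11) together with $\sum\min(1,z_j)\le CN(\lambda_0)$. This gives
$$\mathcal E\ge c\Lambda^{-1}n^{-1/2}\lambda_0^{\beta-1/2}\,\mathbb P(\Omega,\ \lambda<\lambda_0).$$

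One of the two probabilities is at least $1/3$. Both $b^\beta m^{-2q_+}$ and $n^{-1/2}\lambda_0^{\beta-1/2}$ equal $n^{-\beta}m^{g(1/2-\beta)}$, and the claim follows. ∎

*Proof of Theorem 1.* Take $m=n^\vartheta$ with $\vartheta>0$ small. Then $N(\lambda_0)$ and $N(b)$ are $n^{\kappa+O(\vartheta)}$, and $nb\le m^2$. Since $0<\kappa<1$, the hypotheses of Proposition 4 hold. ∎

### 6.3 The upper bound

**Proposition 5.** *Let $q\ge0$, let $(\lambda,m)$ be resolved, and let $\hat f$ be selected by (2). For $\|f\|\le1$ and all $\psi\in\mathcal H_1$,*
$$\mathbb E\langle\psi,\hat f-f\rangle^2\le C\|\psi_\perp\|^2+C\sum_j\psi_j^2\,\Theta(z_j),$$
*where*
$$\Theta(z)=\frac1{n\lambda(1+z)}+\begin{cases}(1+z)^{-2q},&z\le m^2,\\[2pt] \dfrac{N(\lambda)}{n\lambda}\,z^{-\ell-2},&z>m^2 .\end{cases}$$

*Proof.* Let $\sigma=\sigma_\lambda$, let $r_k$ denote the rescaled polynomials, and let $r$ be the selected one. Put $c_j=\psi_j/\sqrt{n\lambda z_j}$. By (1),
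$$\langle\psi,\hat f-f\rangle=-\langle\psi_\perp,f\rangle+\sum_{z_j\le1}\Big[(1-r(z_j))c_j\xi_j-r(z_j)\psi_jf_j\Big]+\sum_{z_j>1}c_j\xi_j-\sum_{z_j>1}r(z_j)\frac{\psi_jy_j}{\sqrt{t_j}}.$$
The first and third terms obey the stated bound.

*Small eigenvalues.* On $(0,1]$, (F1) shows that $0\le r\le1$, and that $(1-r(z))/z$ is nonincreasing with values in $[0,1]$. The signal part of the second term is therefore at most $(\sum_{z_j\le1}\psi_j^2)^{1/2}$. By partial summation and Doob's inequality, its noise part has second moment at most $C\sum_{z_j\le1}c_j^2z_j^2$.

For the last term, let $\mathbb E_y$ denote expectation over the choice (2), given the data. The polynomials $r_k/\|r_k\|$ are orthonormal. So for every linear functional $G$ on $\mathcal P_{\bar k}$,
$$\mathbb E_y\,G(r)^2=\frac1{M_{\bar k}}\sup_{p\in\mathcal P_{\bar k},\ \|p\|\le1}G(p)^2\le C\,\Gamma(\sigma)\sup_{p\in\mathcal P_{\bar k},\ \|p\|\le1}G(p)^2,\tag{12}$$
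where the inequality is Lemma 5.

*Large eigenvalues.* For any set $J$ of indices, the Cauchy–Schwarz inequality and the definition of $\sigma$ give
$$\Big(\sum_{j\in J}p(z_j)\frac{\psi_jy_j}{\sqrt{t_j}}\Big)^2\le\|p\|^2\,\frac{\kappa N(\lambda)}{n\lambda}\sum_{j\in J}\psi_j^2z_j^{-\ell-2}.\tag{13}$$
Together with (12) and Lemma 7(b), this bounds the contribution of $z_j>m^2$.

*Intermediate eigenvalues.* Whatever $f$ is, the events $|y_j|\ge\frac12n^{-1/2}$ are independent and have probability at least $1/2$. By (10), each interval of fixed length in $[\frac12,4m]$ contains at least $c\mathcal N\ge cn^\delta$ of the points $\sqrt{z_j}$. Apply Hoeffding's inequality on $[\frac12,\frac7{10}]$, and use Lemma 7(b), to obtain (H1). This fixes $\varepsilon_0$. Applying it again on a partition of mesh $\varepsilon_0/4$ gives (H2) with $X=m$. Both conditions hold outside an event of probability $e^{-c\Lambda^2}$.

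On the exceptional event we use (12) and (13). Its contribution is at most $Ce^{-c\Lambda^2}N(\lambda)\sum_{z_j>1}c_j^2$, which is admissible.

Outside that event, let $\|p\|\le1$, and let all sums run over $1<z_j\le m^2$. We have $\psi_jy_j/\sqrt{t_j}=\psi_jf_j+c_j\xi_j$. For the signal, Lemma 4(a) gives
$$\Big(\sum p(z_j)\psi_jf_j\Big)^2\le C\sum\psi_j^2z_j^{-2q}.$$
For the noise, let $Z_i$ be the largest absolute partial sum of the $c_j\xi_j$ over the indices with $\sqrt{z_j}\in(i,i+1]$. Partial summation in each such block, Lemma 4(a) and $q\ge0$ give
$$\Big(\sum p(z_j)c_j\xi_j\Big)^2\le C\sum_ii^{-4q}Z_i^2\le C\sum_iZ_i^2 .$$
By Doob's inequality, $\sum_i\mathbb EZ_i^2\le4\sum c_j^2$. Inserting these bounds into (12) completes the proof. ∎

For $\psi\in\Psi_\beta$, Lemma 1(a) gives $\|\psi_\perp\|^2+\sum\psi_j^2(1+z_j)^{-2\beta}\le C\lambda^{2\beta}$. With $g=4(\beta-q)$ we have $4\beta-2\ell-4=g-3-2\kappa$. Proposition 5 therefore yields
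$$\mathcal E_\beta(\hat f)^2\le C\lambda^{2\beta}\Big(\frac1{n\lambda}+\max(1,m^g)+\frac{N(\lambda)}{n\lambda}\,m^{g-3-2\kappa}\Big).\tag{14}$$

*Proof of Theorem 2.* Let $\lambda=1/n$.

For (a) and (b), define $m$ by $m^{3+2\kappa}=n^\kappa$. Then $N(b)\asymp m^3$ and $n/N(b)\asymp m^{3/\kappa-1}$. Both exponents exceed $2$, so the pair is resolved when $\rho\ge1/2$.

If $\beta\le q$, then $g\le0$, and (14) gives (a).

If $q\ge1/2$, then $2\ell+2\ge3+2\kappa$, so that $N(\lambda)\le Cm^{2\ell+2}$. Hence $\Theta(z)\le C/(1+z)$, which gives (3).

For (c), define $m$ by $m^{2\ell+2}=n^\kappa$. For large $\ell$, $m$ is an arbitrarily small power of $n$, so the pair is resolved. Also $q\ge1/2$, and again $\Theta(z)\le C/(1+z)$. ∎

*Proof of Theorem 3.* Here $\kappa\le1/2$ and $q\ge0$. Define $m$ and $\lambda$ by
$$m^{3+2\kappa-g(1+\kappa)}=n^\kappa,\qquad\lambda=\lambda_0=n^{-1}m^{-g}.$$
Then
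$$N(\lambda)\asymp m^{3+2\kappa-g},\qquad N(b)\asymp m^{3-g},\qquad nb=m^{2-g},\qquad n=m^{(3-g)/\kappa+2-g}\ge m^{8-3g}.$$
Since $g<2$, $N(\lambda)$ is smaller than $n$ by a power of $n$, and $n/N(b)\ge cm^{3-g}$. Hence $m\,\omega(N(b))\le Cm^{1-\rho(3-g)}$, and the pair is resolved. Moreover $nb\asymp N(b)/m$.

Proposition 4 gives the lower bound $\Lambda^{-C}n^{-\beta}m^{g(1/2-\beta)}$. In (14) all three terms in brackets have order $m^g$, which gives the upper bound $Cn^{-\beta}m^{g(1/2-\beta)}$. Finally, $m^{g(1/2-\beta)}=n^\gamma$. ∎

## 7 Conclusions

Under white noise and Assumption 1, the source-free weak rates of linear spectral regularization do not carry over to all conjugate gradient methods. LSQR always loses a power of $n$ on a range of test classes, and no stopping rule prevents this. When $\rho\ge1/2$, the threshold $q=(2\ell+1-d/\tau)/4$ is sharp. It separates LSQR from LSMR, although the two methods use the same Krylov spaces.

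Several cases remain open. The lower bound concerns the classes $\Psi_\beta$ with $\beta<1/2$, and says nothing about the class $\mathcal A_1$ of [1]. For $\rho<1/2$ we have proved the loss above $q$, but not that $q$ is the exact threshold. We also do not know whether a non-randomized rule suffices for LSMR itself, or whether the logarithmic factor in Theorem 3 can be removed.
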